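# Minimax Recovery of Sharing Patterns in Partially-shared Imaging Regression with Binary Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-shared imaging regression (PAIR) writes the coefficient images of several sources as combinations of common spatial components. Its theory bounds the coefficient error and leaves open whether one can tell which sources use which component. We determine how small a component can be before this becomes impossible. We take a fixed number of sources with $n$ subjects each, Gaussian design and noise, and coefficients that are indicators of regions under Hölder curves of smoothness $\alpha\in[1,2]$. The rate depends on the family of admissible patterns only through its order $k$, the least integer such that overlaps of at most $k$ regions determine all component areas. For $k\ge3$ and sufficiently fine pixel grids, the critical area has exact order
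$$n^{-(\alpha+1/\beta)/(\alpha+1)},\qquad \beta=k+2+(k-2)/\alpha .$$
When five or more components are allowed, the full-rank condition of the PAIR theory gives $k=3$, and hence $n^{-7/12}$ for Lipschitz boundaries. Without that condition, $k$ grows as the binary logarithm of the number of components, up to the number of sources.

## 1 Introduction

Imaging studies with several diagnostic groups ask which spatial effects are common to all groups, which belong to some, and which belong to one. Gaynanova and Li (2019) formalized this partial sharing for multi-view data. Sui et al. (2025) brought it to scalar-on-image regression with the PAIR model $C_t=\sum_{r=1}^R w_{tr}B_r$. The components $B_r$ have few jumps, and the support of $W=(w_{tr})$ records the sharing.

Learning this support is a stated purpose of PAIR, but its theorems concern only the error in the coefficients $C_t$. They take $R$ as known, require $W$ to have full column rank, and bound the Gram matrix of the components below by a constant $m_B$. This paper asks how far such a guarantee can be strengthened to recovery of the sharing pattern. In particular, how small can $m_B$ be, and what does the rank condition contribute?

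A general factorization does not identify the support of $W$. We therefore use a submodel in which each coefficient is the indicator of a region under a Hölder curve. The components are the cells of the Venn diagram of these regions. A lower bound in this submodel also applies to any larger model in which the pattern keeps its meaning.

The closest earlier results concern a single region. In the classical image and support models, a region with boundary smoothness $\alpha$ can be estimated at rate $n^{-\alpha/(\alpha+1)}$, and its area at rate $n^{-(\alpha+1/2)/(\alpha+1)}$ (Korostelev and Tsybakov, 1993). Gayraud (2001) tests a support against a known one, and Reiß and Wahl (2019) estimate nonlinear functionals of one boundary. Recent minimax results for multiple sources address coefficient error (Li and Li, 2026) or a shared subspace (Cai et al., 2026). Our problem involves several unknown boundaries that may lie closer together than any of them can be located.

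We prove matching upper and lower bounds, with no logarithmic gap, for $\alpha\in[1,2]$ and every family of patterns of order $k\ge3$. The number of sources is fixed, and the upper bound needs a sufficiently fine grid. Components polynomially smaller than the error of region estimation can be found and attributed correctly. The gain shrinks as $k$ increases, and the rank condition keeps $k$ at most three. Finally, we compute $k$ when only the number of components is restricted.

Several tools are borrowed. The lower bound uses moment matching (Lepski et al., 1999), a centering argument for Gaussian mixtures (Wu and Yang, 2020), and a count of overlaps of thin tubes in the manner of Córdoba (1977). The estimator is multilinear, as in Kerkyacharian and Picard (1996), and its anisotropic scaling is suggested by curvelets (Candès and Donoho, 2004). Its main new ingredient is a $k$-linear form that averages along an edge without knowing the edge's direction.

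## 2 Model and Problem Description

Divide $[0,1]^2$ into $p\times q$ equal pixels. Identify a matrix with the step function whose values are $\sqrt{pq}$ times its entries, so the Frobenius and $L^2$ inner products agree. Let $\Pi$ denote averaging over pixels. We observe
$$Y_{ti}=\langle X_{ti},C_t\rangle+\varepsilon_{ti},\qquad C_t=\Pi 1_{A_t},\qquad A_t=\{(x,y):y\le f_t(x)\},$$
for $t\in[T]$ and $i\in[n]$. For $S\subseteq[T]$, let $E_S$ be the set of points that belong to $A_t$ exactly when $t\in S$. With $a_S=|E_S|$ and $B_S=\Pi1_{E_S}$, we have
$$C_t=\sum_{S\ni t}B_S .$$
The *sharing pattern* is $\mathcal S(f)=\{S\ne\emptyset:a_S>0\}$. This is a PAIR decomposition with $R=|\mathcal S(f)|$, and the columns of $W$ are the indicator vectors of the sets in $\mathcal S(f)$.

For Lipschitz boundaries each $B_S$ has $O(p+q)$ jumps. The Gram matrix of the components is $\operatorname{diag}(a_S)+O(1/\min(p,q))$, so the smallest component area plays the role of $m_B$. We ask two questions.

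- (Q1) How large must the smallest component be for $\mathcal S(f)$ to be recoverable?
- (Q2) How accurately can the amounts $a_S$ of shared and source-specific signal be estimated?

## 3 Methodology

### 3.1 The Order of a Family of Sharing Patterns

A *family* $\mathcal P$ is a collection of patterns, each containing $[T]$, that is closed under deleting sets other than $[T]$. Let $\mathcal A(\mathcal P)$ consist of the nonnegative vectors $(a_S)_{S\subseteq[T]}$ with $\{S\ne\emptyset:a_S>0\}\cup\{[T]\}\in\mathcal P$. Define
$$\theta_U(a)=\sum_{S\supseteq U}a_S .$$
For the true areas, $\theta_U=|\bigcap_{t\in U}A_t|$. The *order* of $\mathcal P$ is the least $k$ for which $a\mapsto(\theta_U(a))_{|U|\le k}$ is injective on $\mathcal A(\mathcal P)$. Möbius inversion gives $k\le T$.

For example, take $T=3$. In one configuration, each source has a private component of area $u$, and the common component has area $v+u$. In another, each pair shares a component of area $u$, and the common component has area $v$. In both, every region has area $v+2u$ and every pair overlaps in area $v+u$. Only the triple overlap reveals whether partial sharing is present.

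### 3.2 Estimation and Implementation

Let $k\ge3$ be the order, and set
$$\beta=k+2+\frac{k-2}{\alpha},\quad h=n^{-\alpha/(\alpha+1)},\quad J=\lceil nh\rceil,\quad N_0=\lceil\beta^{-1}\log_2J\rceil .$$
Split each source's sample into parts $0,\dots,k$ of size $\lfloor n/(k+1)\rfloor$. Let $\widehat C_t^{(r)}$ be the average of $Y_{ti}X_{ti}$ over part $r$. Divide $[0,1]$ into $J$ equal intervals, called *cells*.

**Pilot boundaries.** On each cell, consider the affine functions $g$ whose endpoint values lie in $h\mathbb Z\cap[1/8,7/8]$. Let $A(g)$ be the region under $g$ over that cell. The pilot $\widehat f_t$ maximizes $\langle\widehat C_t^{(0)}-1/2,\,1_{A(g)}\rangle$.

**A multilinear form.** Regard the unit square as a torus, and write $F^\sharp(x,\lambda)=\int_0^1F(x,y)e^{-2\pi\mathrm i\lambda y}dy$ for $\lambda\in\mathbb Z$. Fix a smooth even function $\chi$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put $\chi_0=\chi$, and put $\chi_j(\lambda)=\chi(2^{-j}\lambda)-\chi(2^{1-j}\lambda)$ for $j\ge1$.

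Given $N\ge0$ and $\mathbf j\in\{0,\dots,N\}^k$, relabel the arguments so that $j_1$ is largest, and set
$$\tau=\prod_{r=1}^k2^{j_r-N},\qquad \delta=2^{-N}\tau^{1/(4k^2)},\qquad b=2^{j_1}\delta^{1+1/\alpha}\le1 .$$
Let $s_2=0$. Take $s_3,\dots,s_k$ uniform on $[0,b]$ and $\zeta$ uniform on $[0,\delta]$, all independent. For each frequency vector $\lambda$, define $s_1$ by
$$\lambda_1s_1+\dots+\lambda_ks_k=0, \tag{1}$$
with $s_1=0$ when $\mathbf j=0$. Taking the expectation over these shifts, define
$$\mathcal K_{N,\mathbf j}(F_1,\dots,F_k)=\sum_{\lambda_1+\dots+\lambda_k=0}\ \prod_r\chi_{j_r}(\lambda_r)\ \mathbb E\int_0^1F_1^\sharp(x+s_1+\zeta,\lambda_1)\prod_{r\ge2}F_r^\sharp(x+s_r,\lambda_r)\,dx. \tag{2}$$
Let $\mathcal K_N=\sum_{\mathbf j}\mathcal K_{N,\mathbf j}$. This form is real, by the symmetry $\lambda\mapsto-\lambda$.

Without shifts, $\mathcal K_N$ is a frequency truncation of $\int\prod_rF_r$. The shifts reduce its variance. Constraint (1) cancels the phase they create along parallel straight edges, whatever the slope.

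**Overlaps and pattern.** List a nonempty set $U$ with $|U|\le k$ as $t_1,\dots,t_k$, allowing repetitions. Put $\widehat f=\min_r\widehat f_{t_r}$. In each cell, let $I_r$ be the interval on which $r$ is the first index attaining this minimum.

Over each cell, form one *box* $\{|y-\widehat f(x)|\le h\}$ of level $0$. For $m=1,\dots,N_0$, form the two boxes $\{2^{m-1}h<\pm(y-\widehat f(x))\le2^mh\}$ of level $m$. Identify each box $D$ with the unit square by subtracting $\widehat f$ and rescaling both axes. This map has constant Jacobian. Writing $F|_D$ for the transported restriction of $F$, define
$$\widehat\theta_U=\int_0^1(\widehat f-2^{N_0}h)\,dx+\sum_D\sum_{r=1}^k|D|\,\mathcal K_{N_0-m(D)}\big(\widehat C^{(1)}_{t_1}|_D,\dots,(1_{I_r}\widehat C^{(r)}_{t_r})|_D,\dots,\widehat C^{(k)}_{t_k}|_D\big). \tag{3}$$
Set $\widehat\theta_\emptyset=1$, and let $\widehat a$ minimize $\max_{|U|\le k}|\theta_U(a)-\widehat\theta_U|$ over $\mathcal A(\mathcal P)$. The estimated pattern is $\widehat{\mathcal S}=\{S\neq\emptyset:\widehat a_S>m_B/2\}$.

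## 4 Theoretical Guarantees

The quantities $T$, $\alpha$, $L$ and $\mathcal P$ are fixed. Constants, including those implied by $\lesssim$, depend only on them.

**Assumption 1.** The entries of the images $X_{ti}$ and the errors $\varepsilon_{ti}$ are independent standard normal variables.

**Assumption 2.** The smoothness $\alpha$ lies in $[1,2]$, $L>0$, and each $f_t$ maps $[0,1]$ into $[1/4,3/4]$. If $\alpha=1$, then $f_t$ is $L$-Lipschitz. If $\alpha>1$, then $|f_t'(x)-f_t'(x')|\le L|x-x'|^{\alpha-1}$.

Assumption 1 is the synthetic design used by Sui et al. (2025), and it allows $n\ll pq$. Let $\mathcal C(\mathcal P,m_B)$ consist of the tuples $f$ that satisfy Assumption 2, have $\mathcal S(f)\in\mathcal P$, and have $a_S\ge m_B$ for all $S\in\mathcal S(f)$. Define
$$\rho_k=h\,(nh)^{-1/\beta}=n^{-(\alpha+1/\beta)/(\alpha+1)} .$$

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal P$ have order $k\ge3$, and suppose $\min(p,q)\ge(\log n)^k/\rho_k$. For all large $n$ and all $m_B>0$,*
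$$\sup_{f\in\mathcal C(\mathcal P,0)}\mathbb E\|\widehat a-a\|_\infty\lesssim\rho_k,\qquad \sup_{f\in\mathcal C(\mathcal P,m_B)}\mathbb P\{\widehat{\mathcal S}\ne\mathcal S(f)\}\lesssim\frac{\rho_k}{m_B}.$$

Reading the areas from the estimated regions gives the error bound $h$. Theorem 1 improves this by the factor $(nh)^{1/\beta}$. The next theorem shows that no further improvement is possible. In particular, it applies to every rule based on the weights fitted by PAIR.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal P$ have order $k\ge3$. There is $c>0$ such that, for all large $n$ and all $p,q$,*
$$\inf_{\widetilde{\mathcal S}}\sup_{f\in\mathcal C(\mathcal P,c\rho_k)}\mathbb P\{\widetilde{\mathcal S}\ne\mathcal S(f)\}\ge\frac13,\qquad \inf_{\widetilde a}\sup_{f\in\mathcal C(\mathcal P,0)}\mathbb E\|\widetilde a-a\|_\infty\ge\frac{c\rho_k}{6}.$$

Thus $\rho_k$ answers both (Q1) and (Q2). It remains to compute the order.

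**Proposition 1.**

*(i) For $5\le R\le T$, the family of patterns with at most $R$ components and with $W$ of full column rank has order $3$.*

*(ii) Put $R_j=2^{j-1}$ for odd $j$ and $R_j=2^{j-1}+1$ for even $j$. For $R\ge4$ and $T\ge3$, the family of all patterns with at most $R$ components has order $\max\{j\le T:R_j\le R\}$.*

The resulting critical areas are as follows.

| Family | Order | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Full column rank, $5\le R\le T$ | 3 | $n^{-7/12}$ | $n^{-8/11}$ |
| $4\le R\le8$, $T\ge3$ | 3 | $n^{-7/12}$ | $n^{-8/11}$ |
| $9\le R\le15$, $T\ge4$ | 4 | $n^{-9/16}$ | $n^{-5/7}$ |
| $16\le R\le32$, $T\ge5$ | 5 | $n^{-11/20}$ | $n^{-12/17}$ |
| All patterns, $T\ge3$ | $T$ | $n^{-(2T+1)/(4T)}$ | $n^{-(2T+2)/(3T+2)}$ |

Under the rank condition, allowing more than five components leaves the exponent unchanged. Without it, the exponent drops each time $R$ roughly doubles, until $k=T$. As $k$ grows, it approaches the region estimation exponent $\alpha/(\alpha+1)$.

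## 5 Discussion

In the binary model, a guarantee on coefficient error can be strengthened to exact recovery of the sharing pattern down to $m_B\asymp\rho_k$, and no further. The rank condition on $W$, introduced in PAIR to stabilize the factorization, also limits the number of sources that must be compared at once.

The upper bound uses binary weights and known smoothness, and we do not track how the constants depend on $T$. The matching bounds do not cover $k\le2$ or $\alpha>2$. Smoother boundaries would permit averaging along curved arcs, which may change the exponent $\beta$.

## A Proofs of Theorems

Lemmas 1–3 are stated and proved in Section A.1. We identify subsets of $[T]$ with vectors in $\{0,1\}^T$.

**Proof of Theorem 1.** Put $\eta=2^{-N_0}$, so that $\eta h\asymp\rho_k$ and $J\eta^\beta\asymp1$. The boundaries are uniformly Lipschitz. Hence there is $\xi\asymp1/\min(p,q)$ such that $C_t=1_{A_t}$ wherever $|y-f_t(x)|\ge\xi$. For large $n$, we have
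$$\xi\le h,\qquad (N_0+1)^k\xi\lesssim\eta h,\qquad 2^{N_0}h\le1/8 .$$
In particular, all boxes lie in the unit square. Fix $U$ and condition on part $0$ of the data.

*Step 1: boundaries within a box.* In a box, $1_{A_t}$ becomes the indicator of the region under
$$g_t=\operatorname{clip}_{[0,1]}\{(f_t-\widehat f-y_0)/w\},$$
where $y_0$ is constant and $w\ge h$ is the height of the box. We check that $g_t$ belongs to the class $\mathcal G(M)$ of Lemma 2, for a deterministic constant $M$.

On a cell, $f_t$ is an affine function plus a remainder of total variation $O(h)$, and $\widehat f$ has at most $k$ affine pieces. On each piece, either the positive or the negative variation of $g_t$ is therefore $O(1)$. Since $0\le g_t\le1$, its total variation is $O(1)$.

On an interval of length $\ell$, the function $f_t$ is within $L\ell^\alpha$ of an affine function. Since $J^{-\alpha}\le h$, we can approximate $g_t$ within $\delta$ using $O(\delta^{-1/\alpha})$ affine pieces. Clipping at most triples their number. Multiplication by $1_{I_r}$ preserves both properties, with a larger $M$.

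*Step 2: bias.* The $k$ arguments in (3) are independent and unbiased. The mean of (3) is thus obtained by replacing each $\widehat C$ by $C$. In a box, $C_t|_D$ is nonincreasing in $y$ and is within $2\xi/h$ of $1_{A_t}|_D$ in $L^1$. By Lemma 2(iii)–(iv), the mean contribution of a box of level $m$ differs from $|D\cap\bigcap_{t\in U}A_t|$ by $O(|D|2^m\eta)$.

Let $K$ be the pilot error of Lemma 1 for this cell. If $2^{m-1}\ge K+1$, the difference is exactly zero. Indeed, in an upper box, $1_{I_r}C_{t_r}$ and $1_{I_r}1_{A_{t_r}}$ vanish for every $r$. In a lower box, every $C_{t_r}$ and $1_{A_{t_r}}$ equals one, so Lemma 2(ii) applies.

Since $|D|\asymp2^mh/J$, the boxes over the cell have total bias $O(K^2\eta h/J)$. Ignoring the region outside the boxes causes a further error of at most $h(K-2^{N_0})_+/J\le K^2\eta h/J$. Summing over cells and using Lemma 1, the absolute conditional bias has expectation $O(\eta h)$.

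*Step 3: variance.* Write $\widehat C^{(r)}_{t_r}=C_{t_r}+Z_r$. The $Z_r$ are independent and centered, and Gaussian fourth moments give $\mathbb E\langle Z_r,\psi\rangle^2\lesssim\|\psi\|_2^2/n$.

The form attached to $D$ has a kernel on $D^k$ of squared norm $O(|D|^{2-k}\|\mathcal K_{N_0-m}\|^2)$. Expand (3) according to the set $V\subseteq[k]$ of arguments that contain noise. Integrating the other arguments against $C_{t_r}$ multiplies the squared norm by at most $|D|^{k-|V|}$. For $V\ne\emptyset$, the resulting kernels of different boxes have disjoint supports. The term indexed by $V$ therefore has second moment at most a constant times
$$\sum_D(n|D|)^{-|V|}|D|^2\|\mathcal K_{N_0-m(D)}\|^2\lesssim J\sum_{m\ge0}\Big(\frac{2^mh}{J}\Big)^2(2^m\eta)^{2-\beta}\lesssim\frac{h^2\eta^{2-\beta}}{J}\asymp h^2\eta^2 .$$
Here we used $n|D|\ge1/2$, Lemma 2(i), and $\beta>4$. Hence $\mathbb E|\widehat\theta_U-\theta_U|\lesssim\rho_k$.

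*Step 4: areas and pattern.* The set $\mathcal A(\mathcal P)-\mathcal A(\mathcal P)$ is a finite union of finitely generated cones, so it is closed. On this set, the linear map $(\theta_U)_{|U|\le k}$ vanishes only at zero. Compactness of its intersection with the unit sphere gives
$$\|\widehat a-a\|_\infty\lesssim\max_{|U|\le k}|\theta_U(\widehat a-a)|\le2\max_{|U|\le k}|\widehat\theta_U-\theta_U(a)| .$$
This proves the first bound. A wrong pattern requires $\|\widehat a-a\|_\infty\ge m_B/2$, so Markov's inequality proves the second. ∎

**Proof of Theorem 2.** We construct two priors with different patterns and nearly identical data distributions. Let $c_0,c_1>0$ be small constants, and put
$$h_0=c_0J^{-\alpha},\qquad \eta=c_1J^{-1/\beta},\qquad Q=\lceil\eta^{-1/\alpha}\rceil .$$
All boundaries will lie between $1/2$ and $1/2+3h_0$.

*Step 0: reduction to white noise.* Subtract from each response the known contribution of the region $\{y\le1/2\}$. The remaining coefficient $\vartheta_t$ satisfies $\|\vartheta_t\|^2\le3h_0$.

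Compare one observation with the model $Y\sim N(0,1)$, $X\mid Y\sim N(Y\vartheta_t,I)$. The log density ratio is $(Y^2\|\vartheta_t\|^2-\langle X,\vartheta_t\rangle^2)/2$, whose mean in the regression model is $\|\vartheta_t\|^4/2$. Since $nh^2\le1$, the total Kullback–Leibler divergence is at most $5Tc_0^2$.

In the comparison model, the law of the responses does not depend on $f$. Given the responses, a sufficient statistic for source $t$ is $(\sum_iY_{ti}^2)^{1/2}\vartheta_t$ plus standard Gaussian noise. With probability at least $1-2T/n$, all the sums $\sum_iY_{ti}^2$ are at most $2n$. On that event the data can be simulated from independent observations
$$\sqrt{2n}\,1_{A_t}+\text{white noise},\qquad t\in[T]. \tag{4}$$
By Pinsker's inequality, it suffices to compare the priors in (4), at a cost of $O(c_0)+O(1/n)$ in total variation.

*Step 1: the priors.* By the definition of the order, there are distinct $a,a'\in\mathcal A(\mathcal P)$ with equal $\theta_U$ for all $|U|<k$. The positive and negative parts of $a-a'$ have equal mass. Normalize them to probability laws $\nu_0,\nu_1$ on $\{0,1\}^T$. These laws have disjoint supports and equal moments of degree below $k$.

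The patterns $\mathcal S_i=(\operatorname{supp}\nu_i\setminus\{\emptyset\})\cup\{[T]\}$ belong to $\mathcal P$. They are distinct, because otherwise $\nu_0$ and $\nu_1$ would be the point masses at $\emptyset$ and $[T]$, whose first moments differ.

Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Divide $[1/4,3/4]$ into equal intervals $H_1,\dots,H_Q$, and let $\phi_l$ be $\phi$ rescaled to $H_l$. On each cell, with local coordinate $s\in[0,1]$, put $f_t=1/2+h_0g_t$, where
$$g_t(s)=\phi(s)(V_0+V_1s)+\eta\sum_{l=1}^Q\sigma_{lt}\phi_l(s).$$
Here $V_0,V_1$ are uniform on $[0,1]$. Under prior $i$, each label $\sigma_l\in\{0,1\}^T$ has law $\nu_i$. All variables are independent, within and across cells. Since $\eta Q^\alpha\le4$, Assumption 2 holds when $c_0$ is small.

For $S\notin\{\emptyset,[T]\}$, the area $a_S$ equals $\frac12h_0\eta\int\phi$ times the fraction of the $JQ$ labels equal to $S$. Also $a_{[T]}\ge1/2$. Thus, with probability tending to one, prior $i$ produces the pattern $\mathcal S_i$ and a tuple in $\mathcal C(\mathcal P,c\rho_k)$. The constant $c>0$ depends on $c_0$ and $c_1$.

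*Step 2: divergence in one cell.* Rescale the informative rectangle over the cell to $[0,1]\times[0,3]$. The signals become $\sqrt\gamma\,1\{y\le g_t\}$, where $\gamma=2nh_0/J\le1$. Let $u_t$ be $1\{y\le g_t\}$ minus its mean under prior $0$, so that $|u_t|\le1$.

Center the observations in the same way. Let $\mathcal L_i$ be the likelihood ratio of mixture $i$ with respect to the pure noise law $\mathbb Q$. Jensen's inequality gives $\mathcal L_0\ge e^{-3T/2}$. The chi-square divergence in one cell therefore satisfies
$$\chi^2_{\rm cell}\lesssim\int(\mathcal L_1-\mathcal L_0)^2d\mathbb Q,\qquad\text{with}\quad\int \mathcal L_i\mathcal L_j\,d\mathbb Q=\mathbb E\exp\Big(\gamma\sum_t\langle u_t,u_t'\rangle\Big),$$
where $u$ and $u'$ are independent draws from priors $i$ and $j$.

Condition on $V$ and $V'$, whose laws are the same under both priors. Write $u_t=\bar u_t+\sum_l\sigma_{lt}\psi_l$. Here $\psi_l$ is the indicator of the sliver over $H_l$, whose area is at most $v=\eta/Q$. Put $O_l=\langle\psi_l,\psi_l'\rangle\le v$. The exponential is the bounded factor $\exp(\gamma\sum_t\langle\bar u_t,\bar u_t'\rangle)$ times
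$$\prod_l\prod_t\big(1+x_{lt}\sigma_{lt}+y_{lt}\sigma'_{lt}+z_{lt}\sigma_{lt}\sigma'_{lt}\big),$$
where
$$x_{lt}=e^{\gamma\langle\psi_l,\bar u_t'\rangle}-1,\qquad y_{lt}=e^{\gamma\langle\bar u_t,\psi_l'\rangle}-1,$$
$$z_{lt}=x_{lt}y_{lt}+(1+x_{lt})(1+y_{lt})(e^{\gamma O_l}-1).$$
In particular, $|x_{lt}|,|y_{lt}|\lesssim v$ and $|z_{lt}|\lesssim O_l+v^2$.

For $\omega\in[0,1]$, put $\nu_\omega=(1-\omega)\nu_0+\omega\nu_1$. Let $M_l(\omega,\omega')$ be the mean of the product over $t$ when $\sigma_l\sim\nu_\omega$ and $\sigma_l'\sim\nu_{\omega'}$. Then $0<M_l\le e^{3Tv}$.

Expand that product. The coefficient of $\prod_{t\in U}\sigma_{lt}\prod_{t\in U'}\sigma'_{lt}$ is bounded by a constant times each of $v^{|U\cup U'|}$ and $(O_l+v^2)^{(|U|+|U'|)/2}$. By moment matching, $\partial_\omega$ removes all terms with $|U|<k$, and $\partial_{\omega'}$ removes all terms with $|U'|<k$. Consequently,
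$$|\partial_\omega M_l|+|\partial_{\omega'}M_l|\lesssim v^k,\qquad|\partial_\omega\partial_{\omega'}M_l|\lesssim(O_l+v^2)^k .$$
The alternating sum of $\prod_lM_l$ over the four corners of $[0,1]^2$ equals $\iint\partial_\omega\partial_{\omega'}\prod_lM_l$. The product rule and $Qv\le1$ now give
$$\chi^2_{\rm cell}\lesssim\sum_l\mathbb EO_l^k+Q^2v^{2k}. \tag{5}$$

*Step 3: overlap of two slivers.* The differences $D_0=V_0-V_0'$ and $D_1=V_1-V_1'$ are independent, with densities at most one. We have $O_l\le\eta\ell$, where
$$\ell=|\{s\in H_l:|D_0+D_1s|\le\eta\}| .$$
Clearly $\ell\le\min(1/Q,2\eta/|D_1|)$, and Fubini's theorem gives $\mathbb E(\ell\mid D_1)\le\eta/Q$. Since $k\ge3$,
$$\mathbb E\ell^k\le\frac\eta Q\int_{\mathbb R}\min\Big(\frac1Q,\frac{2\eta}{|u|}\Big)^{k-1}du\lesssim\eta^2Q^{1-k}.$$
Both terms in (5) are therefore $O(\eta^{k+2}Q^{2-k})=O(\eta^\beta)$.

*Step 4: conclusion.* The cells are independent, so the full divergence is at most
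$$(1+O(\eta^\beta))^J-1\le\exp\{O(c_1^\beta)\}-1,$$
with an implied constant free of $c_0$ and $c_1$. Choose $c_0$ and $c_1$ small. For large $n$, the two mixtures in the regression model are then within total variation distance $1/4$.

By Step 1, the two prior-averaged error probabilities of any pattern estimator sum to at least $3/4-o(1)$. This proves the first assertion. Applying it to the estimator that thresholds $\widetilde a$ at $c\rho_k/2$ proves the second. ∎

**Proof of Proposition 1.**

*(i)* Identifiability from third moments is a case of the uniqueness theorem of Kruskal (1977). A direct argument is short. Suppose $a,a'\in\mathcal A(\mathcal P)$ have equal moments up to degree three, and let $a_S>0$ with $S\ne\emptyset$. Choose a linear function $\ell$ equal to one at $S$ and zero on the rest of the support of $a$.

The Hamming distance $d(\cdot,S)$ has degree one on the cube, so $\sum_{S'}a'_{S'}\ell(S')^2d(S',S)=0$. Thus $\ell$ vanishes on the support of $a'$ away from $S$. Comparing the moments of $\ell^2$ gives $a_S'=a_S$. Symmetry and equality of total masses give $a=a'$.

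Conversely, consider the sets $S\cup\{4\}$ with $S\subseteq\{1,2,3\}$ and $|S|$ of a given parity. The uniform laws for the two parities have equal moments up to degree two. For either parity, these four sets together with $[T]$ are linearly independent. Indeed, only $[T]$ contains source $5$, and the four vertices of one parity in $\{0,1\}^3$ are affinely independent. Hence the order exceeds two.

*(ii)* Let $2\le j\le T$. We show that the order is at least $j$ exactly when $R\ge R_j$.

Embed $\{0,1\}^j$ in $\{0,1\}^T$ by repeating the last coordinate. The uniform laws on its even and odd vertices have equal moments of degree below $j$. After removing $\emptyset$ and adding $[T]$, each support has at most $R_j$ sets. So $R\ge R_j$ implies that the order is at least $j$.

If the order is at least $j$, some nonzero difference $\mu=a-a'$ annihilates all polynomials of degree below $j$. Outside $\{\emptyset,[T]\}$, it has at most $R-1$ entries of each sign. Lemma 3 gives $2^j\le|\operatorname{supp}\mu|\le2R$.

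It remains to exclude $R=2^{j-1}$ for even $j$. In that case the support has size $2^j$ and contains $\emptyset$ and $[T]$. These are opposite vertices of the cube in Lemma 3, so $\mu$ has the same sign at both. This leaves $2^{j-1}>R-1$ entries of the other sign, a contradiction. ∎

### A.1 Technical lemmas

**Lemma 1.** *Under the conditions of Theorem 1, put $K=1+h^{-1}\max_t\sup|\widehat f_t-f_t|$, with the supremum over a given cell. Then $\mathbb EK^2\lesssim1$.*

**Proof.** Fix $t$ and a candidate $g_0$ within $O(h)$ of $f_t$. There are $O(m)$ candidates $g$ with $\sup|g-g_0|=mh$. For each of them, the area $v$ between $g$ and $g_0$ satisfies $mh/(4J)\le v\le1$. Since $\xi\le h$,
$$\langle C_t-1/2,\,1_{A(g_0)}-1_{A(g)}\rangle\ge v/2-O(h/J)\ge v/4$$
once $m$ exceeds a constant.

The variable $Y\langle X,1_{A(g)}-1_{A(g_0)}\rangle$ is a product of Gaussians, with sub-exponential norm $O(\sqrt v)$. Bernstein's inequality gives $\mathbb P(\widehat f_t=g)\le2e^{-cnv}\le2e^{-c'm}$. Summing over $m$ and $t$ proves the claim. ∎

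Let $\mathcal G(M)$ consist of the functions $g:[0,1]\to[0,1]$ with two properties. The total variation of $g$ is at most $M$. For every $\delta\in(0,1]$, $g$ is uniformly within $\delta$ of a $[0,1]$-valued function with at most $M\delta^{-1/\alpha}$ affine pieces, not necessarily continuous.

**Lemma 2.**

*(i) The kernel of $\mathcal K_N$ satisfies $\|\mathcal K_N\|_{L^2}^2\lesssim2^{N(\beta-2)}$.*

*(ii) If all arguments but one are the constant $1$, then $\mathcal K_N$ equals the integral of the remaining argument.*

*(iii) If all $F_r,F_r'$ are $[0,1]$-valued and nonincreasing in $y$, then*
$$|\mathcal K_N(F)-\mathcal K_N(F')|\lesssim(N+1)^k\sum_r\|F_r-F_r'\|_1 .$$

*(iv) If $F_r=1\{y\le g_r(x)\}$ with $g_r\in\mathcal G(M)$, then $|\mathcal K_N(F)-\int\prod_rF_r|\lesssim2^{-N}$. The constant may also depend on $M$.*

**Proof.** Write $\eta=2^{-N}$ and $\Lambda=2^{j_1}$. For every fixed $c>0$, the sum $\sum_{\mathbf j}\tau^c$ is bounded uniformly in $N$.

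*Step 1: proof of (i).* In (2), different frequency vectors give orthogonal kernels. Their number is $O(\prod_{r\ge2}2^{j_r})=O(\tau\eta^{-k}/\Lambda)$. For each one, the horizontal factor is the probability density of
$$(x+s_1+\zeta,\ x,\ x+s_3,\dots,x+s_k)$$
on the torus. This density is at most $b^{2-k}\delta^{-1}$, and hence so is its squared $L^2$ norm. Substituting $b$ and $\delta$, and using $1+(1+1/\alpha)(k-2)\le2k$, gives
$$\|\mathcal K_{N,\mathbf j}\|^2\lesssim\eta^{2-\beta}\,\tau(\Lambda\eta)^{1-k}\,\tau^{-1/(2k)}\le\eta^{2-\beta}\tau^{1/(2k)} .$$
The last step uses $\Lambda\eta\ge\tau^{1/k}$. Summing the norms proves (i).

*Step 2: proof of (ii) and (iii).* In (ii), only $\lambda=0$ and $\mathbf j=0$ contribute, and shifts preserve integrals on the torus.

For (iii), monotonicity gives $|F_r^\sharp(x,\lambda)|\lesssim(1+|\lambda|)^{-1}$. This bound has sum $O(1)$ over the support of any $\chi_j$. Change one argument at a time, and sum over the other $k-1$ frequencies, which determine the remaining one. This gives
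$$|\mathcal K_{N,\mathbf j}(F)-\mathcal K_{N,\mathbf j}(F')|\lesssim\sum_r\|F_r-F_r'\|_1. \tag{6}$$
The same bound holds when any of the shifts are omitted. Summing over $\mathbf j$ proves (iii).

*Step 3: reduction of (iv) to affine boundaries.* Let $\Delta_j$ be the Fourier multiplier $\chi_j$ in the variable $y$. The convolution kernels of $\Delta_j$ and $\sum_{j\le N}\Delta_j$ are periodized dilates of fixed Schwartz functions. They therefore have bounded $L^1$ norms. Moreover, every $\varphi$ of variation $O(1)$ on the circle satisfies
$$\Big\|\varphi-\sum_{j\le N}\Delta_j\varphi\Big\|_1\lesssim2^{-N},\qquad\|\Delta_j\varphi\|_1\lesssim2^{-j}\quad(j\ge1). \tag{7}$$
Thus $\int\prod_rF_r=\sum_{\mathbf j}\mathcal I_{\mathbf j}+O(\eta)$, where $\mathcal I_{\mathbf j}=\int\prod_r\Delta_{j_r}F_r$ is (2) without shifts. Since $\sum_{\mathbf j}\delta\lesssim\eta$, it suffices to prove
$$|\mathcal K_{N,\mathbf j}(F)-\mathcal I_{\mathbf j}|\lesssim\delta. \tag{8}$$

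A horizontal shift by at most $\delta$ changes $F_r$ by $O(\delta)$ in $L^1$. By (6), we may therefore omit $\zeta$. This also proves (8) for $\mathbf j=0$, where $b\le\delta$.

Now let $j_1\ge1$. By (6), at a cost of $O(\delta)$, we may assume that all $g_r$ are affine on each of $O(\delta^{-1/\alpha})$ common intervals. All shifts satisfy $|s_r|\le4kb$, because $|\lambda_1|\ge\Lambda/4$ and $|\lambda_r|\le\Lambda$.

At each $x$, the sum over frequencies in (2) is $O(1/\Lambda)$ in absolute value, with or without shifts. The points within $4kb$ of an interval endpoint therefore contribute $O(b\delta^{-1/\alpha}/\Lambda)=O(\delta)$, and we discard them.

*Step 4: cancellation on an affine piece.* Let $I$ be one of the intervals and let $I'$ be its remaining part. Put $\varphi(y)=1/2-y$ on $[0,1)$, whose Fourier coefficient at $\lambda\ne0$ is $1/(2\pi\mathrm i\lambda)$. Then $F_1^\sharp(x,\lambda_1)$ is the difference of two terms of the form
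$$\frac{e^{-2\pi\mathrm i\lambda_1g(x)}}{2\pi\mathrm i\lambda_1},$$
with $g=0$ and $g=g_1$. In both cases $g$ is affine on $I$. Constraint (1) and $\sum_r\lambda_r=0$ give, for $x\in I'$,
$$\lambda_1g(x+s_1)=-\sum_{r\ge2}\lambda_rg(x+s_r).$$
Write $F_r^g(x,y)=F_r(x,y+g(x))$. The sum over frequencies for this term is then exactly
$$\int_0^1\Delta_{j_1}\varphi(y)\prod_{r\ge2}(\Delta_{j_r}F_r^g)(x+s_r,y)\,dy. \tag{9}$$

For fixed $y$, the binary function $x\mapsto F_r^g(x,y)$ has $O(1)$ jumps on $I$. Indeed, a jump requires one of the bounded affine functions $y+g$ and $y+g-g_r$ to cross an integer. Therefore
$$\sup_y\int_{I'}|F_r^g(x+s_r,y)-F_r^g(x,y)|\,dx\lesssim b,$$
and the same bound holds after applying $\Delta_{j_r}$.

The factors in (9) are uniformly bounded. Removing the shifts one at a time thus changes the integral of (9) over $I'$ by $O(b\|\Delta_{j_1}\varphi\|_1)=O(b/\Lambda)$, by (7). Summing over the $O(\delta^{-1/\alpha})$ intervals proves (8). ∎

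The inequality in the last lemma is due to Frankl and Pach (1983). We include a proof because the equality case is also needed.

**Lemma 3.** *Let $\mu\ne0$ be a signed measure on $\{0,1\}^T$ that annihilates all polynomials of degree below $j$. Its support $V$ has at least $2^j$ points. Suppose $|V|=2^j$. After discarding the coordinates constant on $V$ and identifying those that are equal or complementary on $V$, the support is $\{0,1\}^j$ and $\mu$ is a multiple of the parity sign.*

**Proof.** Call such a measure $j$-null. We use induction on $j$, the case $j=0$ being immediate. For $j\ge1$, the total mass is zero, so some coordinate is nonconstant on $V$. Any such coordinate splits $\mu$ into two $(j-1)$-null measures. Hence $|V|\ge2^j$.

Suppose equality holds. Then every nonconstant coordinate halves $V$, and the same is true within each half. Call two nonconstant coordinates equivalent if they are equal or complementary. Fix a nonconstant coordinate $x_1$, and put $V_0=V\cap\{x_1=0\}$. A nonconstant coordinate inequivalent to $x_1$ remains nonconstant on $V_0$, because it halves $V$.

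Suppose $x_1,x_2,x_3$ are pairwise inequivalent on $V$, but $x_2=x_3$ on $V_0$, after complementing if necessary. Each value of $(x_2,x_3)$ occurs on a quarter of $V$. Thus $\{x_2\ne x_3\}=\{x_1=1\}$, and
$$x_2x_3=(x_2+x_3-x_1)/2\quad\text{on }V.$$
The measure $x_2x_3\mu$ is then $(j-1)$-null with only $2^{j-2}$ support points, a contradiction.

Passing to $V_0$ therefore removes exactly one equivalence class. By induction there are $j$ classes on $V$, so $V$ is the full cube on them. Parity spans the orthogonal complement of the polynomials of degree below $j$ on this cube. ∎
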